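\documentclass[10pt,twoside]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\toP}{\stackrel{\mathcal P}{\longrightarrow}}
\newcommand{\toD}{\stackrel{\mathcal D}{\longrightarrow}}
\newcommand{\fin}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{\bf The epidemic change-point test for general integer-valued time series: a correction and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}:
We study the test for an epidemic change in a count time series that Diop and Kengne built from the Poisson quasi-maximum likelihood estimator (QMLE).
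Their main theorem states that, without change, the statistic converges to the largest squared increment of a Brownian bridge, for any trimming sequence $v_n\to\infty$ with $v_n=o(n)$.
In this generality the statement is false: for each such sequence, there is a bounded process that meets all the assumptions and for which the statistic is not tight.
We give a short proof of the limit in two cases. The first keeps the original assumptions and requires $v_n$ to exceed a threshold of order $o(n)$ that depends on the process.
The second allows every $v_n$, under a contraction condition that is automatic for Poisson, negative binomial and binomial autoregressions and for INAR models.
Consistency in power holds with neither restriction.
These results follow from one inequality that is valid on all segments of the sample, and no earlier result on the QMLE is used.

\medskip
\noindent\emph{Keywords}: Count time series, epidemic change-point, Poisson QMLE, uniform linearization, counterexample.

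\section{Introduction}

An epidemic change is a temporary one: a parameter leaves its usual value at an unknown time and comes back to it later.
Tests for such changes go back to Levin and Kline (1985); see also Yao (1993) and Cs\"org\H{o} and Horv\'ath (1997).
This paper deals with the test proposed by Diop and Kengne (2021a) for count data.

Let $Y=\{Y_t,\,t\in\Z\}$ take its values in $\N_0=\{0,1,\ldots\}$, let $\F_t=\sigma(Y_s,\,s\le t)$, and let $\Theta\subset\R^d$ be compact.

\medskip
\noindent{\bf Class} $\mathcal{OD}(f_\theta)$: Given known measurable functions $f_\theta\ge0$, $\theta\in\Theta$, we write $Y\in\mathcal{OD}(f_\theta)$ when $Y$ is stationary, ergodic and
\begin{equation}\label{model}
\E(Y_t|\F_{t-1})=f_\theta(Y_{t-1},Y_{t-2},\ldots),\qquad t\in\Z .
\end{equation}
(If (\ref{model}) holds for a larger filtration, it holds for this one.)
Only the conditional mean is specified. Ahmad and Francq (2016) developed the theory of the Poisson QMLE in this class.
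The statistic of Diop and Kengne (2021a) splits the sample into three segments of length at least $v_n$, compares the three QMLEs, and maximizes over the splits.
Their Theorem 3.1 gives its limit under the null hypothesis, and their Theorem 3.2 its divergence under the alternative. We refer throughout to the arXiv version of March 2021.

Firstly, we show that \emph{their Theorem 3.1 is false as stated}, so that no proof of it at full strength exists (Proposition \ref{counter}).
The original argument, which reappears for causal processes in Diop and Kengne (2021b), bounds the remainders for one split at a time, whereas the maximum needs bounds that are uniform over the splits.
An ergodic process may stay constant for much longer than $\sqrt n$ steps, and one such stretch can make the statistic explode.

Secondly, we prove the limit, for the same statistic, in two cases (Theorem \ref{th1}): when $v_n$ is large enough, and, for every $v_n$, when the contraction assumed of the conditional mean also holds for the conditional distribution.
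The original proof starts from the consistency and asymptotic normality of the QMLE, for which it draws on Ahmad and Francq (2016), Doukhan and Kengne (2015) and two further papers. It then expands the score equation on each segment, with random Hessians at intermediate points.
We use none of these steps. We divide the first-order Taylor remainder of the likelihood by $\|\theta-\theta^*\|^2$. In polar coordinates this quotient is continuous on a compact set, and its mean is positive on the whole set.
This gives one inequality, (\ref{key}), which contains at once the consistency, the rate of convergence and the control of the short segments.
In the first case, the only other tools are the ergodic theorem and the martingale invariance principle. The second case takes one more lemma.

Estimators computed on subsamples have been linearized uniformly in other settings. See Andrews (1993) for segments of length proportional to $n$, and Kirch and Reckruehm (2022) for moving windows under mixing conditions. Ling (2007) works under near-epoch dependence and points out that the ergodic theorem does not suffice for his Wald test.
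Our devices are classical too.
The comparison with the maximizer of a quadratic is as in van der Vaart (1998, proof of Theorem 5.23), and the polar coordinates are akin to the locally conic parametrization of Dacunha-Castelle and Gassiat (1997).
Lemma \ref{lemC} combines the covering argument of Wald (1949), Baire's approximation from below by Lipschitz functions, and a coupling in the manner of Wu (2005).

Section 2 lists the assumptions and states the properties of the QMLE on segments. Section 3 describes the test and its asymptotic behavior. Section 4 contains the examples and the counterexample, and Section 5 the proofs.

\section{Assumptions and Poisson QMLE}

We use the following notation.
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm of a vector or a matrix, and $x'$ is the transpose of $x$;
\item $\|g\|_A=\sup_{a\in A}\|g(a)\|$ for a function $g$ on a set $A$, and $\|Z\|_p=(\E\|Z\|^p)^{1/p}$ for a random vector $Z$;
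\item $\partial^i$ is the derivative of order $i$ with respect to $\theta$;
\item a \emph{segment} is a set $T=T_{k,l}=\{k,\ldots,l\}$ of positive integers, and $|T|$ is its length.
\end{itemize}

Let $Y\in\mathcal{OD}(f_{\theta^*})$. Put $\lambda_t(\theta)=f_\theta(Y_{t-1},Y_{t-2},\ldots)$ and $\ell_t=Y_t\log\lambda_t-\lambda_t$.
The computable versions are $\widehat\lambda_t(\theta)=f_\theta(Y_{t-1},\ldots,Y_1,0,\ldots)$ and $\widehat\ell_t=Y_t\log\widehat\lambda_t-\widehat\lambda_t$.
The Poisson QMLE $\widehat\theta(T)$ on a segment $T$ is any measurable maximizer over $\Theta$ of
\[
\widehat L(T,\theta)=\sum_{t\in T}\widehat\ell_t(\theta).
\]
The next conditions are those of Diop and Kengne (2021a).

\medskip
\noindent\textbf{Assumption A}$_i(\Theta)$ ($i=0,1,2$): The maps $\theta\mapsto f_\theta(y)$ are of class $C^i$ on $\Theta$, $\|\partial^if_\theta(0)\|_\Theta<\infty$, and
\[
\|\partial^if_\theta(y)-\partial^if_\theta(\tilde y)\|_\Theta\le\sum_{k\ge1}\alpha^{(i)}_k|y_k-\tilde y_k|,\qquad y,\tilde y\in\N_0^{\N},
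\]
where the $\alpha_k^{(i)}\ge0$ are summable in $k$ and $\sum_k\alpha_k^{(0)}<1$.

\begin{enumerate}
\item[(\textbf{A0}):] $f_\theta(y)\ge\underline c>0$ for all $\theta$ and $y$, and $\lambda_0(\theta)=\lambda_0(\tilde\theta)$ a.s.\ only if $\theta=\tilde\theta$;
\item[(\textbf{A1}):] $\Theta$ contains a closed ball with center $\theta^*$ and radius $r_0>0$;
\item[(\textbf{A2}):] $u'\partial\lambda_0(\theta^*)=0$ a.s.\ only if $u=0$.
\end{enumerate}
In addition,
\begin{equation}\label{moment}
\E Y_0^4<\infty\qquad\text{and}\qquad\alpha_k^{(0)}+\alpha_k^{(1)}=O(k^{-\gamma})\ \text{ for some }\gamma>3/2 .
\end{equation}
(Their Theorem 3.1 asks for a moment of order larger than four, which we do not need.) Define
\[
e_t=\frac{Y_t}{\lambda_t(\theta^*)}-1,\qquad s_t=\partial\ell_t(\theta^*)=e_t\,\partial\lambda_t(\theta^*),\qquad S(T)=\sum_{t\in T}s_t,
\]
the matrices $J=\E[(\partial\lambda_0\,\partial\lambda_0'/\lambda_0)(\theta^*)]$ and $I=\E[s_0s_0']$, and their estimators
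\[
\widehat J(T)=\frac1{|T|}\sum_{t\in T}\frac{\partial\widehat\lambda_t\,\partial\widehat\lambda_t'}{\widehat\lambda_t}\big(\widehat\theta(T)\big),\qquad
\widehat I(T)=\frac1{|T|}\sum_{t\in T}\big(\partial\widehat\ell_t\,\partial\widehat\ell_t'\big)\big(\widehat\theta(T)\big).
\]
By (\textbf{A2}), $J$ is positive definite. The test also presupposes that $I$ is invertible. Diop and Kengne regard this as a consequence of (\textbf{A2}). It is one when $\mathrm{Var}(Y_0|\F_{-1})>0$ a.s., but not in general,\footnote{Let $f_\theta(y)$ be $\theta_1$ if $y_1=1$ and $\theta_2$ otherwise, with $\Theta=[3/4,5/4]^2$. If $Y$ alternates between the value $1$ and a uniform draw from $\{0,2\}$, then $\theta^*=(1,1)$ and $I=\mathrm{diag}(1/2,0)$.} so we make it explicit.
By the \emph{basic assumptions} we mean \textbf{A}$_i(\Theta)$ ($i=0,1,2$), (\textbf{A0})--(\textbf{A2}), (\ref{moment}) and the invertibility of $I$.

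The last condition is used only where it is mentioned. It is an $L^1$ contraction condition of the type studied by Doukhan and Wintenberger (2008).

\medskip
\noindent\textbf{Assumption C}: There are a measurable map $F$ and a random element $\eta$ such that the law of $Y_t$ given $(Y_{t-1},Y_{t-2},\ldots)=y$ is that of $F(y,\eta)$, and
\[
\E|F(y,\eta)-F(\tilde y,\eta)|\le\sum_{k\ge1}a_k|y_k-\tilde y_k|,\qquad y,\tilde y\in\N_0^\N,
\]
where $a_k\ge0$ and $a:=\sum_ka_k<1$.

\begin{prop}\label{prop1}
Let $Y\in\mathcal{OD}(f_{\theta^*})$ satisfy the basic assumptions.

\smallskip\noindent
{\rm(i.)} Along any deterministic sequence of segments $T$ with $|T|\to\infty$,
\[
\big(\widehat\theta(T),\widehat J(T),\widehat I(T)\big)\toP(\theta^*,J,I).
\]
This remains true if the observations that precede $T$ are replaced in $\widehat\lambda_t$ by any random counts with uniformly bounded fourth moments.

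\smallskip\noindent
{\rm(ii.)} There is a deterministic sequence $b_n=o(n)$, depending only on the model and on the law of $Y$, with the following property. Let $1\le v_n\le n$. If $v_n\ge b_n$ for all large $n$, or if {\bf C} holds, then
\begin{equation}\label{linear}
\max_{T\subset T_{1,n},\ |T|\ge v_n}\Big\||T|\big(\widehat\theta(T)-\theta^*\big)-J^{-1}S(T)\Big\|=o_P(\sqrt n).
\end{equation}
\end{prop}

\section{Change-point test and asymptotic results}

The hypotheses on the observations $Y_1,\ldots,Y_n$ are as follows.
\begin{itemize}
\item[$H_0$:] They come from a single process $Y\in\mathcal{OD}(f_{\theta^*})$.
\item[$H_1$:] There are times $t_1^*<t_2^*$, parameters $\theta_1^*\ne\theta_2^*$ and processes $Y^{(j)}\in\mathcal{OD}(f_{\theta_j^*})$ such that $Y_t=Y_t^{(2)}$ for $t_1^*<t\le t_2^*$ and $Y_t=Y^{(1)}_t$ otherwise.
\end{itemize}
Fix integer sequences $u_n,v_n\to\infty$, both $o(n)$. Write $\widehat\Gamma(T)=\widehat J(T)\widehat I(T)^{-1}\widehat J(T)$, with $\widehat\Gamma(T)=0$ if $\widehat I(T)$ is singular, and set
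\begin{align*}
\widehat\Sigma(u_n)&=\tfrac13\big[\widehat\Gamma(T_{1,u_n})+\widehat\Gamma(T_{u_n+1,n-u_n})+\widehat\Gamma(T_{n-u_n+1,n})\big],\\
\mathcal T_n&=\{(k_1,k_2)\in\N^2:\ \min(k_1,\,k_2-k_1,\,n-k_2)\ge v_n\},\\
C_{n,k_1,k_2}&=\frac{k_2-k_1}{n^{3/2}}\Big[(n-k_2+k_1)\,\widehat\theta(T_{k_1+1,k_2})-k_1\,\widehat\theta(T_{1,k_1})-(n-k_2)\,\widehat\theta(T_{k_2+1,n})\Big].
\end{align*}
The statistic of Diop and Kengne (2021a) is
\[
\widehat Q_n=\max_{(k_1,k_2)\in\mathcal T_n}C_{n,k_1,k_2}'\,\widehat\Sigma(u_n)\,C_{n,k_1,k_2}.
\]
The corrected form of their main theorem is the following.

\begin{thm}\label{th1}
Under $H_0$ and the basic assumptions, suppose that at least one of these conditions holds:
\begin{enumerate}
\item[\rm(a)] $v_n\ge b_n$ for all large $n$, where $b_n=o(n)$ is given by Proposition \ref{prop1};
\item[\rm(b)] $Y$ satisfies {\bf C}.
\end{enumerate}
Then, with $W_d$ a standard Brownian bridge in $\R^d$,
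\begin{equation}\label{limit}
\widehat Q_n\toD\sup_{0\le\tau_1<\tau_2\le1}\|W_d(\tau_1)-W_d(\tau_2)\|^2 .
\end{equation}
\end{thm}

\noindent
The original statement is (\ref{limit}) with neither (a) nor (b). Case (a) says that the basic assumptions always leave room for a valid trimming, although it does not give $b_n$ explicitly. Case (b) justifies the logarithmic choices of $v_n$ made in practice.

For the power, the breaks are placed at fixed fractions of the sample.

\medskip
\noindent\textbf{Assumption B}: $t_j^*=[n\tau_j^*]$ for $j=1,2$, where $0<\tau_1^*<\tau_2^*<1$.

\begin{thm}\label{th2}
Under $H_1$ and {\bf B}, if $Y^{(1)}$ and $Y^{(2)}$ satisfy the basic assumptions, then $\widehat Q_n\toP+\infty$.
\end{thm}

\noindent This is Theorem 3.2 of Diop and Kengne (2021a). It needs neither (a) nor (b).

\section{Examples and a counterexample}

In the usual models, {\bf C} follows from \textbf{A}$_0(\Theta)$, so that (\ref{limit}) holds for all $u_n$ and $v_n$, as originally claimed.

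\begin{itemize}
\item \emph{Poisson, negative binomial and binomial autoregressions, linear or not.}
Suppose that the law of $Y_t$ given the past is $P_{\lambda_t(\theta^*)}$, where $P_\lambda$ has mean $\lambda$ and increases stochastically with $\lambda$. This is the setting of Aknouche and Francq (2021).
It includes the Poisson laws, and the negative binomial and binomial laws with a fixed size parameter (for the binomial, cap $f_{\theta^*}$ at the number of trials).
Take $\eta$ uniform on $(0,1)$, and let $F(y,\eta)$ be the $\eta$-quantile of $P_{f_{\theta^*}(y)}$.
Then $F(y,\eta)-F(\tilde y,\eta)$ does not change sign as $\eta$ varies, so its $L^1$ norm is $|f_{\theta^*}(y)-f_{\theta^*}(\tilde y)|$. Thus {\bf C} holds with $a_k=\alpha_k^{(0)}$.
\item \emph{INAR$(p)$ models with independent binomial thinnings.}
Take $F(y,\eta)=\eta_0+\sum_{k\le p}\sum_{i\le y_k}\eta_{k,i}$, where $\eta_0$ is the innovation and the $\eta_{k,i}$ are the Bernoulli thinning variables. Then {\bf C} holds with $a_k=\E\eta_{k,1}\le\alpha_k^{(0)}$.
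\end{itemize}

The next result shows that {\bf C} cannot be dropped from case (b), and that no threshold $b_n=o(n)$ serves for all processes in case (a), even with an INARCH(1) mean.

\begin{prop}\label{counter}
Let $f_\theta(y)=\omega+\alpha y_1$ for $\theta=(\omega,\alpha)\in\Theta=[1/4,1]\times[0,3/4]$, and let $\theta^*=(1/2,1/2)$.
For any sequences $u_n,v_n$ as in Section 3, there is a process $Y\in\mathcal{OD}(f_{\theta^*})$ with values in $\{0,1,2\}$ that satisfies the basic assumptions and for which $\widehat Q_n\toP+\infty$ along a subsequence.
If $v_n\le n^{2/3}$ for all large $n$, the divergence holds along the whole sequence.
\end{prop}

\section{Proofs of the main results}

Below, $T$ is always a segment and $C$ is a constant that may change from line to line. We rely on three classical theorems. In each of them, $Z_t=z(Y_t,Y_{t-1},\ldots)$ for a measurable $z$, and $Y$ is stationary and ergodic.
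\begin{enumerate}
\item[(E)] \emph{Uniform ergodic theorem} (Ranga Rao, 1962). If $Z_t$ is a random continuous function on a compact set $A$ and $\E\|Z_0\|_A<\infty$, then $\|\sum_{t=1}^n(Z_t-\E Z_0)\|_A=o(n)$ a.s.
\item[(M)] \emph{Martingale invariance principle} (Billingsley, 1968, Theorem 23.1, with the Cram\'er--Wold device). If $(Z_t)$ is a square integrable martingale difference sequence in $\R^d$, then $n^{-1/2}\sum_{t=1}^{[n\tau]}Z_t$, $\tau\in[0,1]$, converges weakly to a Brownian motion with covariance $\E Z_0Z_0'$.
\item[(H)] \emph{Hannan's invariance principle} (Hannan, 1979; Dedecker, Merlev\`ede and Voln\'y, 2007, Corollary 2), used only under {\bf C}. If $Z_t$ is real and square integrable, and
\begin{equation}\label{hannan}
\lim_{t\to\infty}\|\E(Z_t|\F_0)-\E Z_0\|_1=0,\qquad\sum_{t\ge0}\|\E(Z_t|\F_0)-\E(Z_t|\F_{-1})\|_2<\infty,
\end{equation}
then $n^{-1/2}\sum_{t=1}^{[n\tau]}(Z_t-\E Z_0)$ converges weakly to a multiple (possibly zero) of a Brownian motion.
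\end{enumerate}
The limits in (M) and (H) are continuous. Hence, in both cases, $Z(T)=\sum_{t\in T}(Z_t-\E Z_0)$ satisfies, for every $\varepsilon>0$,
\begin{equation}\label{tight}
\max_{T\subset T_{1,n}}\|Z(T)\|=O_P(\sqrt n),\qquad
\lim_{\delta\to0}\limsup_{n\to\infty}\prob\Big(\max_{T\subset T_{1,n},\,|T|\le\delta n}\|Z(T)\|>\varepsilon\sqrt n\Big)=0 .
\end{equation}

\subsection{Proof of Proposition \ref{prop1}}

Put $w_k=2^{-k}+\alpha_k^{(0)}+\alpha_k^{(1)}+\alpha_k^{(2)}$, $V_t=1+\sum_{k\ge1}w_kY_{t-k}$ and $U_t=Y_t+V_t$. Then $\|U_t\|_4<\infty$. From \textbf{A}$_i(\Theta)$ and $\lambda_t\ge\underline c$,
\begin{equation}\label{env}
\|\partial^i\lambda_t\|_\Theta\le CV_t\quad(i=0,1,2),\qquad\|\ell_t\|_\Theta+\|\partial\ell_t\|_\Theta\le CU_t^2,\qquad\|\partial^2\ell_t\|_\Theta\le CU_t^3 .
\end{equation}
As $\E(e_t|\F_{t-1})=0$, the $s_t$ are square integrable martingale differences, and (\ref{tight}) holds for $S(T)$.

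On the compact set $K=\{(r,u):\ r\ge0,\ \|u\|=1,\ \theta^*+ru\in\Theta\}$, define
\[
q_t(r,u)=\frac{\ell_t(\theta^*)+r\,u's_t-\ell_t(\theta^*+ru)}{r^2}\quad\text{for }r>0,\qquad q_t(0,u)=-\tfrac12u'\partial^2\ell_t(\theta^*)u .
\]

\begin{lem}\label{lemq}
The function $q_t$ is continuous on $K$ and $\E\|q_t\|_K<\infty$. Its mean $\bar q=\E q_0$ is continuous, $\bar q(0,u)=\frac12u'Ju$, and $c:=\frac12\min_K\bar q>0$.
\end{lem}

\noindent{\bf Proof.} For $r\le r_0$, Taylor's formula gives
\begin{equation}\label{taylor}
q_t(r,u)=-\int_0^1(1-x)\,u'\partial^2\ell_t(\theta^*+xru)u\,dx .
\end{equation}
Use this for $r\le r_0$ and the definition for $r\ge r_0$. By (\ref{env}), $q_t$ is continuous and $\|q_t\|_K\le CU_t^3$, so $\bar q$ is continuous.
At $\theta^*$ we have $-\partial^2\ell_t=Y_t\,\partial\lambda_t\partial\lambda_t'/\lambda_t^2-e_t\,\partial^2\lambda_t$, whose mean is $J$. Thus $\bar q(0,u)=\frac12u'Ju>0$.
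For $r>0$, put $\xi=\lambda_0(\theta^*+ru)/\lambda_0(\theta^*)$. By (\ref{model}), $r^2\bar q(r,u)=\E[\lambda_0(\theta^*)(\xi-1-\log\xi)]$. This is positive, since $\prob(\xi\ne1)>0$ by (\textbf{A0}). \fin

\noindent\emph{The initial values.}
Write $\widehat\lambda_t(\theta)=f_\theta(\widehat Y_{t-1},\widehat Y_{t-2},\ldots)$, where the $\widehat Y_s$ are the values actually used, and put
$R_t=\sum_{k\ge1}(\alpha_k^{(0)}+\alpha_k^{(1)})|\widehat Y_{t-k}-Y_{t-k}|$.
If $t$ is the $j$th point of $T$, the terms with $k<j$ vanish, so $\|R_t\|_4\le Cj^{1-\gamma}$.
Both $\|\widehat\lambda_t-\lambda_t\|_\Theta$ and $\|\partial\widehat\lambda_t-\partial\lambda_t\|_\Theta$ are at most $R_t$. Therefore
\[
\|\widehat\ell_t-\ell_t\|_\Theta+\|\partial\widehat\ell_t-\partial\ell_t\|_\Theta\le CU_t^2R_t .
\]
It follows that the increment of $\widehat\ell_t-\ell_t$ between $\theta^*$ and $\theta^*+ru$ is at most $CrU_t^2R_t$ in absolute value: use the bound on the derivative if $r\le r_0$, and the bound on the function otherwise. So, for all $(r,u)\in K$,
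\begin{equation}\label{expansion}
\Big|\widehat L(T,\theta^*+ru)-\widehat L(T,\theta^*)-r\,u'S(T)+r^2\sum_{t\in T}q_t(r,u)\Big|\le r\Delta(T),
\end{equation}
where $\Delta(T)=C\sum_{t\in T}U_t^2R_t$ and $\E\Delta(T)\le C\sum_{j\le|T|}j^{1-\gamma}=o(\sqrt{|T|})$.

\medskip
\noindent\emph{The main inequality.} Define
\[
\rho(T)=\max_K\Big(c|T|-\sum_{t\in T}q_t\Big)^+,\qquad G(T)=\Big\|\sum_{t\in T}(q_t-\bar q)\Big\|_K .
\]
Write $\widehat\theta(T)=\theta^*+ru$. Since $\widehat L(T,\widehat\theta(T))\ge\widehat L(T,\theta^*)$, (\ref{expansion}) gives $r\sum_{t\in T}q_t(r,u)\le\|S(T)\|+\Delta(T)$. Hence, on every segment,
\begin{equation}\label{key}
c\,|T|\,\|\widehat\theta(T)-\theta^*\|\le\|S(T)\|+\Delta(T)+\mathrm{diam}(\Theta)\,\rho(T).
\end{equation}
Moreover, $\rho(T)=0$ whenever $G(T)\le c|T|$, because $\bar q\ge2c$.

\medskip
\noindent(i.) By stationarity and (E), $G(T)$ and $S(T)$ are $o_P(|T|)$. So is $\Delta(T)$, and (\ref{key}) gives $\widehat\theta(T)\toP\theta^*$.

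Replacing $\widehat\lambda_t$ and $\widehat\ell_t$ by $\lambda_t$ and $\ell_t$ changes each summand of $\widehat J(T)$ and $\widehat I(T)$ by at most $C(U_t+R_t)^4R_t$.
By the subadditivity of $x^{4/5}$ and H\"older's inequality,
\[
\E\Big[\Big(\sum_{t\in T}(U_t+R_t)^4R_t\Big)^{4/5}\Big]\le\sum_{t\in T}\|U_t+R_t\|_4^{16/5}\|R_t\|_4^{4/5}\le C\sum_{j\le|T|}j^{-2/5}=o(|T|^{4/5}).
\]
The replacement thus changes the two averages by $o_P(1)$. The new summands are stationary, continuous in $\theta$ and bounded by $CU_t^4$. By stationarity and (E), their averages converge in probability, uniformly on $\Theta$, to continuous functions equal to $J$ and $I$ at $\theta^*$. This proves (i.).

\medskip
\noindent(ii.) A segment is the difference of two initial segments, so (E) gives
\[
G_n:=\max_{T\subset T_{1,n}}G(T)\le2\max_{k\le n}G(T_{1,k})=o(n)\quad\text{a.s.}
\]
We can therefore choose $b_n=o(n)$ with $\prob(G_n>cb_n)\to0$.
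From now on, all bounds are uniform over $T\subset T_{1,n}$ with $|T|\ge v_n$.
If $v_n\ge b_n$, then with probability tending to one all the $\rho(T)$ vanish. If {\bf C} holds, they are $o_P(\sqrt n)$ by Lemma \ref{lemC} below.
Also $\Delta(T)\le\Delta(T_{1,n})=o_P(\sqrt n)$.
Put $\widehat h=\widehat\theta(T)-\theta^*$ and $\bar h=J^{-1}S(T)/|T|$. In both cases, (\ref{key}) gives
\begin{equation}\label{rate}
|T|\big(\|\widehat h\|+\|\bar h\|\big)\le C\|S(T)\|+o_P(\sqrt n).
\end{equation}

We must show that $|T|\,\|\widehat h-\bar h\|=o_P(\sqrt n)$. By (\ref{rate}) and the second part of (\ref{tight}), it is enough to do so for the segments with $|T|>\delta n$, for each fixed $\delta>0$.
On these segments, (\ref{rate}) shows that $\widehat h$ and $\bar h$ are $O_P(n^{-1/2})$. In particular, $\theta^*+\bar h\in\Theta$ with probability tending to one.
Let $h=ru$ be either of the two vectors. Then $r\Delta(T)$, $r^2G_n$ and $nr^2|\bar q(r,u)-\bar q(0,u)|$ are $o_P(1)$, the last one because $\bar q$ is uniformly continuous. So (\ref{expansion}) becomes
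\begin{align*}
\widehat L(T,\theta^*+h)-\widehat L(T,\theta^*)&=h'S(T)-\frac{|T|}2h'Jh+o_P(1)\\
&=\frac{|T|}2\Big[\bar h'J\bar h-(h-\bar h)'J(h-\bar h)\Big]+o_P(1).
\end{align*}
The left side is at least as large at $\widehat h$ as at $\bar h$. Hence $|T|\,\|\widehat h-\bar h\|^2=o_P(1)$, and (\ref{linear}) follows because $|T|\le n$. \fin

It remains to prove the lemma used under {\bf C}.

\begin{lem}\label{lemC}
Under the basic assumptions and {\bf C}, $\ \max_{T\subset T_{1,n}}\rho(T)=o_P(\sqrt n)$.
\end{lem}

\noindent{\bf Proof.}
We bound $q_t$ from below by finitely many sequences to which (H) applies.
Put $w_0=1$ and $|x|_w=\sum_{k\ge0}w_k|x_k|$. Let $\mathcal X$ be the space of count sequences with $|x|_w<\infty$, with the distance $|x-\tilde x|_w$. It a.s.\ contains $X_t=(Y_t,Y_{t-1},\ldots)$.

\smallskip
\noindent\emph{Step 1: if $z$ is Lipschitz on $\mathcal X$, then $Z_t=z(X_t)$ satisfies (\ref{hannan}).}
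Note that $|Z_t|\le CU_t\in L^2$. Take two copies $(Y_t)_{t\le0}$ and $(\tilde Y_t)_{t\le0}$ of the past, and let $\mathcal G$ be the $\sigma$-field they generate.
Extend both by means of $F$, with the same i.i.d.\ copies $\eta_1,\eta_2,\ldots$ of $\eta$, independent of $\mathcal G$. Each extension has the law of $Y$. With $D_t=\E(|Y_t-\tilde Y_t|\,|\,\mathcal G)$ and $\tilde Z_t=z(\tilde Y_t,\tilde Y_{t-1},\ldots)$,
\[
D_t\le\sum_{k\ge1}a_kD_{t-k}\quad(t\ge1),\qquad
\|\E(Z_t-\tilde Z_t|\F_0)\|_p\le C\sum_{k\ge0}w_k\|D_{t-k}\|_p\quad(p=1,2).
\]
First let the two pasts be independent, so that $\E(\tilde Z_t|\F_0)=\E Z_0$. The sequence $\|D_t\|_1$ is bounded and $\limsup_t\|D_t\|_1\le a\limsup_t\|D_t\|_1$. It thus tends to $0$, which gives the first half of (\ref{hannan}).
Next let $\tilde Y_t=Y_t$ for $t<0$, and let $\tilde Y_0$ be a conditionally independent copy of $Y_0$ given $\F_{-1}$. Then $\E(\tilde Z_t|\F_0)=\E(Z_t|\F_{-1})$ and $D_t=0$ for $t<0$.
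Taking $L^2$ norms in the recursion and summing gives $\sum_t\|D_t\|_2\le\|D_0\|_2/(1-a)$. This yields the second half.

\smallskip
\noindent\emph{Step 2: a lower bound of linear growth.}
Let $\theta=\theta^*+ru$. The logarithm is concave, so $\ell_t(\theta)-\ell_t(\theta^*)\le e_t(\lambda_t(\theta)-\lambda_t(\theta^*))$. Hence, for some constant $C_0$,
\[
r^2q_t(r,u)\ge-e_t\big[\lambda_t(\theta)-\lambda_t(\theta^*)-r\,u'\partial\lambda_t(\theta^*)\big]\ge-C_0r^2|e_t|V_t ,
\]
by (\ref{env}), with Taylor's formula when $r\le r_0$. Since $e_t\ge-1$, we have $|e_t|\le e_t+2$. So for all $\kappa=(r,u)\in K$ (by continuity if $r=0$),
\[
g(\kappa,X_t):=q_t(\kappa)+C_0e_tV_t\ge-2C_0V(X_t),\qquad\text{where }V(X_t)=V_t.
\]
These formulas define $g$ on all of $K\times\mathcal X$, and the bound holds there. The function $V$ is $1$-Lipschitz. By \textbf{A}$_i(\Theta)$ and (\ref{taylor}), $g$ is jointly continuous.

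\smallskip
\noindent\emph{Step 3: finitely many minorants.} For $\kappa\in K$ and integers $N>2C_0$, let
\[
g_{\kappa,N}(x)=\inf\big\{g(\tilde\kappa,\tilde x)+N|x-\tilde x|_w:\ \tilde x\in\mathcal X,\ \tilde\kappa\in K,\ \|\tilde\kappa-\kappa\|<1/N\big\}\le g(\kappa,x).
\]
By Step 2, the expression in braces is at least $-2C_0V(x)+(N-2C_0)|x-\tilde x|_w$. So $g_{\kappa,N}$ is finite and $N$-Lipschitz, and for large $N$ only points $\tilde x$ close to $x$ matter. By continuity, $g_{\kappa,N}(x)\uparrow g(\kappa,x)$ as $N\to\infty$.
Since $\E[e_0V_0]=0$, monotone convergence gives $\E g_{\kappa,N}(X_0)\uparrow\bar q(\kappa)\ge2c$.
Choose $N(\kappa)$ for which this mean exceeds $c$, and cover $K$ by finitely many open balls with centers $\kappa_i$ and radii $1/N(\kappa_i)$. Put
\[
Z^{(i)}_t=g_{\kappa_i,N(\kappa_i)}(X_t)-C_0e_tV_t .
\]
Then $\mu_i:=\E Z_0^{(i)}>c$, and $q_t\ge Z_t^{(i)}$ on the $i$th ball. Consequently,
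\[
\rho(T)\le\max_i\Big(\Big|\sum_{t\in T}(Z_t^{(i)}-\mu_i)\Big|-(\mu_i-c)|T|\Big)^+ .
\]
Each $Z^{(i)}$ satisfies (\ref{hannan}), by Step 1 and because the $e_tV_t$ are square integrable martingale differences. It therefore satisfies (\ref{tight}).
By the first part of (\ref{tight}), with probability tending to one the right side vanishes for all $|T|>\delta n$. The second part, with $\delta\to0$, takes care of $|T|\le\delta n$. \fin

\subsection{Proof of Theorem \ref{th1}}

Put $H(T)=|T|(\widehat\theta(T)-\theta^*)$. The three coefficients in $C_{n,k_1,k_2}$ add up to zero, so
\[
\sqrt n\,C_{n,k_1,k_2}=H(T_{k_1+1,k_2})-\frac{k_2-k_1}n\big[H(T_{1,k_1})+H(T_{k_1+1,k_2})+H(T_{k_2+1,n})\big].
\]
Let $B_n$ be the polygonal line with $B_n(0)=0$ and $B_n(k/n)=n^{-1/2}I^{-1/2}\big[S(T_{1,k})-\frac knS(T_{1,n})\big]$. By (M), $B_n$ converges weakly to $W_d$ for the uniform norm. By (\ref{linear}), uniformly on $\mathcal T_n$,
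\[
I^{-1/2}J\,C_{n,k_1,k_2}=B_n(k_2/n)-B_n(k_1/n)+o_P(1).
\]
In particular $\max_{\mathcal T_n}\|C_{n,k_1,k_2}\|=O_P(1)$. Proposition \ref{prop1}(i.) gives $\widehat\Sigma(u_n)\toP JI^{-1}J$, and so
\[
\widehat Q_n=\max_{(k_1,k_2)\in\mathcal T_n}\|B_n(k_2/n)-B_n(k_1/n)\|^2+o_P(1).
\]
Every pair $0\le\tau_1<\tau_2\le1$ lies within $Cv_n/n=o(1)$ of a point of $n^{-1}\mathcal T_n$. As $(B_n)$ is tight, replacing the maximum by the supremum over all these pairs changes it by $o_P(1)$. The continuous mapping theorem gives (\ref{limit}). \fin

\subsection{Proof of Theorem \ref{th2}}

Apply Proposition \ref{prop1}(i.) to each of the three regimes. The estimators converge in probability to $\theta_1^*$, $\theta_2^*$ and $\theta_1^*$. With $\tau=\tau_2^*-\tau_1^*$, we get
\[
n^{-1/2}C_{n,t_1^*,t_2^*}\toP\tau(1-\tau)(\theta_2^*-\theta_1^*)\ne0 .
\]
For large $n$, $(t_1^*,t_2^*)\in\mathcal T_n$. All the matrices $\widehat\Gamma(T)$ are positive semi-definite, so
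$\widehat Q_n\ge\frac13C_{n,t_1^*,t_2^*}'\widehat\Gamma(T_{1,u_n})C_{n,t_1^*,t_2^*}$.
The segment $T_{1,u_n}$ eventually lies in the first regime, so $\widehat\Gamma(T_{1,u_n})$ has a positive definite limit in probability. The lower bound, divided by $n$, thus converges in probability to a positive constant. \fin

\subsection{Proof of Proposition \ref{counter}}

\emph{The run lengths.} Let $m_n=\max(v_n,\lceil n^{2/3}\rceil)=o(n)$. We need an unbounded integer random variable $M\ge1$ with
\begin{equation}\label{tail}
\E M<\infty\qquad\text{and}\qquad n\,\prob(M\ge m_n)\to\infty\ \text{ along a subsequence.}
\end{equation}
If $v_n\le n^{2/3}$ for large $n$, the law $\prob(M\ge k)=k^{-5/4}$ works along the whole sequence.
In general, choose $n_1<n_2<\cdots$ with $m_{n_j}\le4^{-j}n_j$. Put mass $2^j/n_j$ at $m_{n_j}$ for each $j\ge1$, and the remaining mass at $1$. Since $\sum_j2^jm_{n_j}/n_j\le1$, this is a probability law that satisfies (\ref{tail}) along $(n_j)$. From now on, $n$ runs through the subsequence.

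\medskip
\noindent\emph{The process.} Let $p_j=\prob(M=j\,|\,M\ge j)$, and consider the following Markov chain on the states $0,\,2,\,1_1,\,1_2,\ldots$
\begin{itemize}
\item From $0$ or $2$, it stays in place or moves to $1_1$, with probability $1/2$ each.
\item From $1_j$, it moves to $0$ or to $2$ with probability $p_j/2$ each, and to $1_{j+1}$ otherwise.
\end{itemize}
The chain is irreducible and its mean return time to $1_1$ is $\mu=\E M+2<\infty$. It thus has a stationary ergodic version. Let $Y_t$ be its state at time $t$, with the subscript erased.
Given the past of the chain, $Y_t$ has mean $1/2$, $1$ or $3/2$ according as $Y_{t-1}$ is $0$, $1$ or $2$. Hence $Y\in\mathcal{OD}(f_{\theta^*})$.
Conditions \textbf{A}$_i(\Theta)$, (\textbf{A1}) and (\ref{moment}) are immediate, and all moments are finite.
Conditions (\textbf{A0}) and (\textbf{A2}) hold because $f_\theta\ge1/4$ and $Y_{-1}$ is not constant.
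Finally, $\partial\lambda_0=(1,Y_{-1})'$, and the conditional variance of $Y_0$ is $1/4$ both when $Y_{-1}=0$ and when $Y_{-1}=2$. So $I$ is invertible.

\medskip
\noindent\emph{A long run.} Let $\sigma_1<\sigma_2<\cdots$ be the positive times at which the chain visits $1_1$. The runs of ones that start at these times have i.i.d.\ lengths $M_i$, distributed as $M$, and $\sigma_i/i\to\mu$ a.s.
Consider the indices $n/(3\mu)\le i\le n/(2\mu)$. With probability tending to one, they all satisfy $n/4\le\sigma_i-1\le3n/4$. The probability that none of them has $M_i\ge m_n$ is at most
$\exp\{-(n/(6\mu)-1)\prob(M\ge m_n)\}$, which tends to $0$.
So, with probability tending to one, there is $k_1\in[n/4,3n/4]$ such that, with $k_2=k_1+m_n$,
\[
(k_1,k_2)\in\mathcal T_n,\qquad Y_{k_1}\in\{0,2\},\qquad Y_{k_1+1}=\cdots=Y_{k_2}=1 .
\]
On $T_{k_1+1,k_2}$, each term of the likelihood equals $\log\widehat\lambda_t-\widehat\lambda_t$, which is largest exactly when $\widehat\lambda_t=1$. All the terms are largest together if and only if $\omega+\alpha Y_{k_1}=\omega+\alpha=1$. Hence $\widehat\theta(T_{k_1+1,k_2})=(1,0)$.

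Write $\widehat\alpha\ge0$ for the second coordinate of $\widehat\theta$. By Proposition \ref{prop1}(ii.), applied with $n/4$ in place of $v_n$, and by (\ref{tight}), $\min_{n/4\le k\le n}\widehat\alpha(T_{1,k})\ge1/4$ with probability tending to one. The second coordinate of $C_{n,k_1,k_2}$ then gives
\[
\|C_{n,k_1,k_2}\|\ge\frac{m_n}{n^{3/2}}\big[k_1\widehat\alpha(T_{1,k_1})+(n-k_2)\widehat\alpha(T_{k_2+1,n})\big]\ge\frac{m_n}{16\sqrt n}\ge\frac{n^{1/6}}{16}.
\]
By Proposition \ref{prop1}(i.), $\widehat\Sigma(u_n)$ converges in probability to the positive definite matrix $JI^{-1}J$. Therefore $\widehat Q_n\toP+\infty$. \fin

\end{document}
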